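# Replenished Artificial Bugs for Crowdsearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial bugs have been proposed as a way to make bug bounty programs cheaper. We study what they can achieve when search takes many unobservable attempts, agents can stop at any time, and the budget must never be exceeded. Agents are risk-neutral with bounded costs, attempts are independent and scheduled by the designer, and the complexities of artificial bugs are announced. Otherwise, the designer may choose any mechanism and any of its equilibria. With $n$ non-colluding agents and a fixed stock of $K$ artificial bugs, the least budget with which an organic bug is missed with probability at most $\varepsilon$ is $\varepsilon^{-1/(n(nK+1))+o(1)}$ as $\varepsilon\to0$. If bugs are replaced as they are found, a constant expected number of them reduces the budget to order $\log(1/\varepsilon)$. Two non-colluding agents can be induced to make any number of attempts on a budget equal to their highest possible cost, with at most 200 bugs on average. If agents may collude, the least relative overhead with $K$ bugs on average is $\sqrt{3/K}+O(1/K)$ in the limit of long search. A one-line prize rule attains it.

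## 1 Introduction

What does it cost to be nearly sure that a system contains no bug? Since every search attempt is another chance of finding a bug, a miss probability of $\varepsilon$ takes a number $T$ of attempts of order $\log(1/\varepsilon)$. A bug bounty program, however, cannot pay for attempts. It pays for discoveries, and a researcher who keeps failing concludes that there is nothing to discover.

Gersbach, Pitsuwan, and Blieske (2024), building on the crowdsearch model of Gersbach, Mamageishvili, and Pitsuwan (2023), propose inserting artificial bugs and rewarding those who find them. In their model each agent makes one search decision, and one artificial bug suffices. The budget goes furthest when that bug is found with certainty. They name the renewal of interest in an ageing program as a direction for future research. Over time, the difficulty is that an artificial bug stops motivating an agent once he has found it, and lucky discoveries can use up the budget before much search has been done.

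Planted errors also appear as the ringers of Golle and Mironov (2001), the trick questions of Rahman (2012), and the forced errors of Teutsch and Reitwießner (2019). Yin, Su, and Li (2026) show that planted errors keep payments bounded when real errors become rare. They plant at a fixed rate, so the number of errors grows with the amount of work, and their budget holds in expectation. Contracts for agents who grow pessimistic are studied by Bergemann and Hege (2005) and Halac, Kartik, and Liu (2017). Piskorski and Westerfield (2016) and Georgiadis and Szentes (2020) study the trade-off between monitoring and pay.

We ask how many artificial bugs and how much money sustained search requires when the budget binds on every path. We distinguish a fixed stock of bugs from a replenished one, whose size is bounded in expectation. We also distinguish private programs, whose agents act independently, from public programs, whose accounts may all belong to one player. The table gives the least budget, in units of the highest cost of an attempt, for fixed $n$ and $K$ as $\varepsilon\to0$.

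| | At most $K$ bugs | $K$ bugs on average |
|---|---|---|
| Private, $n\ge2$ | $\varepsilon^{-1/(n(nK+1))+o(1)}$ | at most $T$, once $K\ge200$ |
| Public | $\varepsilon^{-1/(K+1)+o(1)}$ | $\big(1+\sqrt{3/K}+O(1/K)\big)\,T$ for large $K$ |

The left column is exponential in $T$ and the right column is linear. A number of artificial bugs that does not grow with $T$ thus makes hidden search as cheap, or almost as cheap, as observable search. Our lower bounds cover all dynamic mechanisms in which complexities are announced, including those with deferred pay, lotteries, tournaments, and selective disclosure.

Section 2 introduces the model. Sections 3 and 4 treat private and public programs. Section 5 gives numerical examples, Section 6 addresses implementation, and Section 7 examines the assumptions. Section 8 closes with open questions. The appendix contains the proofs.

## 2 The Model

We take the search technology of Gersbach et al. (2024) and let agents use it repeatedly. The *complexity* of a bug is the probability that one attempt finds it. With probability $\mu\in(0,1)$ the system contains an organic bug of complexity $q\in(0,1)$, which stays in place until the program ends. Otherwise the system is *clean*. Initially, nobody knows which is the case.

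There are $n$ risk-neutral agents who do not discount. Agent $i$ has a private cost $c_i$ per attempt. Costs are drawn independently from a distribution $F$ on $[\underline c,1]$, where $\underline c>0$ and the highest cost is normalized to 1. We allow $F$ to be a point mass at 1.

A *program* has a finite number of rounds, chosen by the designer. Each round has three steps.

1. The designer selects at most one agent and decides which artificial bugs are present. She may create bugs of any complexity, and withdraw or restore old ones. She tells the selected agent the labels and complexities of the artificial bugs present. She may also send private messages to any agent.
2. The selected agent privately decides whether to make an attempt. An attempt finds each bug present independently, with probability equal to its complexity. He learns which *new* bugs he has found, meaning those he had not found before.
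3. The selected agent may report any bugs he has found so far, and agents may send private messages to the designer.

At the end, agent $i$ receives $X_i\ge0$. The program has *budget* $B$ if $\sum_iX_i\le B$ on every path. The designer commits to her rules, which may be randomized and may depend on all past reports and messages. Message sets and lotteries are finite.

In a *private program*, the agents communicate only with the designer and play a Bayes–Nash equilibrium of her choice. In a *public program*, identities cannot be checked. All accounts may then belong to a *cartel*: one player with cost 1 per attempt, who pools the accounts' information, discoveries, and payments. A public program must meet its targets both in an equilibrium of independent agents and under an optimal strategy of the cartel. This differs from Gersbach et al. (2024), whose public program is a large crowd of independent agents.

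A program has *depth* $T\in\mathbb N$ if the organic bug, conditional on existing, goes unreported with probability at most
$$\varepsilon=(1-q)^T.$$
A designer who could observe attempts and pay 1 for each would reach depth $T$ with budget $T$. This is our benchmark.

Let $N$ be the number of artificial bugs created. We write $B_n^{\rm fix}(T,K)$ for the infimum budget of private programs of depth $T$ with $N\le K$ on every path. We write $B_n(T,K)$ for the infimum when only the expectation of $N$ must be at most $K$, conditional on either state of the system. The corresponding quantities for public programs are $B^{\rm fix}_{\rm pub}(T,K)$ and $B_{\rm pub}(T,K)$. Asymptotic statements hold $\mu$, $q$, $F$, $n$, and $K$ fixed unless we say otherwise.

## 3 Private Program

We first derive conditions that every equilibrium satisfies. We then find the budget needed with a fixed stock of bugs, and finally show what replenishment achieves.

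### 3.1 Incentives to Search

Let $\mathbb P_0$ and $\mathbb P_1$ denote the law of play when the system is clean and when it is not. Let $\tau$ be the total number of attempts.

**Lemma 1.** *Conditional on existing, the organic bug goes unreported with probability at least $\mathbb E_0(1-q)^\tau$. Equality holds if every agent who finds it reports it.*

Depth is therefore determined by how long the agents search a clean system.

A *search history* $I$ of agent $i$ is his information, including his cost, when he has decided to make an attempt but has not yet seen its outcome. For such a history, define:

- $a$, the probability that the attempt finds a new artificial bug;
- $\omega$, his posterior odds that the organic bug exists;
- $U$, the $\mathbb P_0$-expectation, given $I$, of $X_i$ minus the cost of this and his later attempts;
- $U^0$, if $a<1$, the $\mathbb P_0$-expectation of $X_i$ minus the cost of his later attempts, given $I$ and given that this attempt finds nothing new.

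**Lemma 2.** *Consider an equilibrium and a search history with positive $\mathbb P_0$-probability given the agent's cost. With $\rho=\omega(B+1/q)$,*

*(i) $U\ge-\rho$;*

*(ii) $U\ge U^0-\rho$ if $a<1$;*

*(iii) $c_i\le aB+\rho$.*

Part (i) holds because the agent can quit, and part (ii) because he can skip the attempt and behave as if it had failed. By (iii), a pessimistic agent searches only if he has a chance of order at least $1/B$ of using up an artificial bug.

### 3.2 A Fixed Stock of Artificial Bugs

**Theorem 1.** *For all integers $n\ge1$ and $K\ge0$, as $T\to\infty$,*
$$B_n^{\rm fix}(T,K)=\varepsilon^{-\frac{1}{n(nK+1)}+o(1)}.$$

Every additional bug improves the exponent, but every fixed stock leaves the budget exponential in $T$. The case $K=0$ is an ordinary bounty program.

The term $n^2K$ arises because the designer can withhold information. With probability about $B^{-nK}$, all agents exhaust the artificial bugs early. She then invites each of them to continue for the organic prize, and she sends the same invitation when someone else has found the organic bug. An invitation multiplies an agent's odds by about $B^{(n-1)K}$. Each agent therefore continues until his own miss probability is about $B^{-1-(n-1)K}$. Multiplying these probabilities gives $B^{-n(nK+1)}$, and the theorem shows that no mechanism has a better exponent.

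Concealing other agents' successes is an idea of Halac et al. (2017). Pooling a request to explore with good news is an idea of Kremer, Mansour, and Perry (2014).

### 3.3 Replenished Artificial Bugs

A bug with prize $\delta\ge1$ and complexity $1/\delta$ pays 1 per attempt in expectation. It thus imitates a piece rate, but a risky one. In a private program, two agents can absorb each other's risk.

Give an agent a *track* of $R\ge1$ rounds with bugs of his own. He collects a score, which starts at zero. After $t$ rounds, put
$$y_t=\text{score}+R-t,\qquad z_t=2R-y_t.$$
Whenever round $t+1$ begins with no bug on the track, the designer creates one with value
$$\delta=\left\lceil\frac{\min\{y_t,z_t\}^2}{16R}\right\rceil$$
and complexity $1/\delta$. She withdraws it when it is reported or after $\delta$ rounds, whichever comes first. Reporting it while it is present adds $\delta$ to the score. The final score is $y_R$.

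**Lemma 3.** *The track is well defined for every behavior of the agent. If he always searches and reports at once, then $0<y_R<2R$,*
$$\mathbb E\,y_R=R,\qquad \mathbb E\,y_R^{-2}\le\frac{3}{2R^2},\qquad \mathbb E\,z_R^{-2}\le\frac{3}{2R^2},$$
*and the expected number of bugs created is less than 99.*

Now let two agents run separate tracks and divide a fixed sum $2R$, as in a tournament (Lazear and Rosen, 1981). We want a division under which each agent's expected share, given his own score, equals that score. This is the problem of implementing a reduced-form auction. The moment bounds in Lemma 3 imply the feasibility condition of Border (1991), which yields the next result.

**Theorem 2.** *Let $n\ge2$.*

*(i) For every $T$, we have $B_n(T,200)\le T$. The program that achieves this does not depend on $\mu$, $q$, or $F$, and it induces $T$ attempts with probability one.*

*(ii) If all costs equal 1, every private program of depth $T$ has budget at least $T-O(\log T)$, however many artificial bugs it uses.*

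With a bounded expected number of bugs, the designer meets the benchmark of observable search exactly. We have not optimized the constant 200.

## 4 Public Program

The tournament of Theorem 2 is useless against a cartel, which would not care how a fixed sum is divided. Good luck must now be paid for from a reserve. We give a rule for managing the reserve, show that it is asymptotically optimal, and compare it with a fixed stock.

### 4.1 The Replenishment Rule

Fix $B>T$. The program has $T$ rounds, assigned to accounts in a fixed order. One artificial bug is present at a time. When it is reported, its prize is awarded and a new bug replaces it.

When a bug is created, let $b$ be the unspent budget, $r$ the number of remaining rounds, and $s=b-r$ the *reserve*. The bug has
$$\text{prize }\ \delta=\max\left\{1,\ \frac{s^2}{3b}\right\}\qquad\text{and complexity }\ \frac1\delta. \tag{1}$$

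**Theorem 3.** *Under rule (1), the following hold.*

*(i) Payments never exceed $B$, whatever the agents do.*

*(ii) For a player who operates any set of accounts and has costs at most 1, it is optimal to search in all his rounds and report at once, whatever the other accounts do.*

*(iii) If everyone behaves in this way, exactly $T$ attempts are made, expected payments equal $T$, and*
$$\mathbb E\,N\le3\left(\frac{B}{B-T}\right)^2.$$

After an early discovery, the reserve is smaller, so the next bug is easier and carries a smaller prize. Such a bug measures effort more precisely. Many bugs are needed only after a long run of luck, which is rare enough to keep their expected number bounded.

### 4.2 Optimality

Our main result is that no public program has a smaller overhead to leading order.

**Theorem 4.** *For every real $K>0$,*
$$\liminf_{T\to\infty}\frac{B_{\rm pub}(T,K)}{T}\ \ge\ 1+\sqrt{3/K}.$$
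*For $K>3$ and every $T$,*
$$\frac{B_{\rm pub}(T,K)}{T}\ \le\ \frac{1}{1-\sqrt{3/K}}.$$

The two bounds differ by $O(1/K)$ as $K\to\infty$. In particular, no finite $K$ removes the overhead, in contrast to Theorem 2.

The constant 3 has the following informal explanation. Let $\Phi(r,s)$ be the expected number of bugs still needed. A round with prize $\delta$ uses $1/\delta$ bugs on average and adds variance of about $\delta$ to the reserve. This suggests
$$\Phi_r=\min_\delta\left\{\frac1\delta+\frac\delta2\,\Phi_{ss}\right\}=\sqrt{2\Phi_{ss}},$$
which is solved by $\Phi=3r^2/s^2$.

A general program has no explicit reserve. The proof constructs one from the cartel's continuation payoff, in the spirit of the martingale approach to dynamic contracts (Sannikov, 2008).

### 4.3 Usefulness of Replenishment

**Corollary 1.** *(i) For every integer $K\ge0$, we have $B^{\rm fix}_{\rm pub}(T,K)=\varepsilon^{-1/(K+1)+o(1)}$ as $T\to\infty$.*

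*(ii) For every real $K>1$ and every $T$, we have $B_{\rm pub}(T,K)\le\max\{4,\,24/(K-1)\}\,T$.*

At sufficient depth, slightly more than one bug on average is therefore better than any fixed stock.

## 5 Numerical Examples

Let $\mu=1/2$, $q=0.01$, and $T=1375$, so that $\varepsilon$ is just below $10^{-6}$. Consider a public program without artificial bugs. By Lemma 1, the cartel must make a $T$-th attempt in a clean system with positive probability. Its odds at that point are $0.99^{1374}$. Lemma 2(iii) then gives
$$B\ge0.99^{-1374}-100>990{,}000.$$

Rule (1) reaches the same depth with $B=2750$, expected payments of 1375, and at most 12 bugs on average. The first prize is about 229. If the first bug is found after 100 rounds, the second prize is about 205. If it is found after 600 rounds, the second prize is about 403.

The following table shows the expected number of bugs for several budgets.

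| $B/T$ | Necessary as $T\to\infty$ (Theorem 4) | Sufficient for all $T$ (Theorem 3) |
|---|---|---|
| 2 | 3 | 12 |
| 1.5 | 12 | 27 |
| 1.1 | 300 | 363 |
| 1.01 | 30,000 | 30,603 |

## 6 Implementation

Rule (1) requires only the unspent budget and the number of remaining rounds. Prizes can be paid immediately. The existence of each new bug can be certified by the cryptographic methods described in Gersbach et al. (2024).

Such certificates do not stop the designer from revealing a bug to a confederate. Under rule (1), this does not harm honest agents, because the proof of Theorem 3(ii) allows the other accounts to report artificial bugs without searching. A confederate's report only triggers a new bug, which again pays 1 per attempt in expectation.

The programs of Theorems 2 and 3 induce $T$ attempts whatever the agents believe about organic bugs. With several organic bugs of complexities $q^l$, each is thus missed with probability $(1-q^l)^T$.

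These programs offer no organic prize, so agents are indifferent about reporting the organic bug. A bounty $w>0$ can be added at an extra budget of $w$. In the private program, pay $w/2$ to each of the two agents who reports the bug. In the public program, pay $w$ to the first reporter. Constant search with immediate reporting maximizes this additional payoff as well, so it remains an equilibrium and remains optimal for a cartel.

## 7 Role of the Assumptions

Our constructions assume that the designer can calibrate complexities and schedule the opportunities to search. As in Gersbach et al. (2024), an agent cannot look for artificial bugs without also looking for organic ones. Agents with cost exactly 1 are indifferent about searching in the replenished programs, and we do not claim that the equilibrium in Theorem 2 is unique. Theorem 1 concerns a fixed crowd and does not cover crowds that grow with $T$.

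The announcement of complexities is essential for Theorem 4. Suppose instead that in round $t$ the designer secretly inserts a bug of complexity 1 with probability $1/(B-T+t)$. If it is not reported in that round, she ends the program without pay. If the program reaches its end, she pays $B$.

For a cartel that will search in all later rounds, searching and skipping in round $t$ both yield $B-T+t-1$. Constant search is therefore optimal, and the expected number of bugs is at most $\log(B/(B-T))$. This is the scheme of random inspections and deferred pay of Becker and Stigler (1974). It requires that the designer can change the system unnoticed.

## 8 Conclusion

When search is repeated, the value of artificial bugs depends on whether they are replenished. In our model, a fixed stock leaves the budget polynomial in $1/\varepsilon$, whereas a bounded expected number makes it logarithmic. The remaining overhead is zero for independent agents and asymptotically $\sqrt{3/K}$ for agents who may collude. We leave open the least constant in Theorem 2, the exact overhead for small $K$, and the case in which the designer must learn the complexities of her own bugs.

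## A Proofs

Write $\omega_0=\mu/(1-\mu)$. Conditional on an agent's cost, Bayes' rule gives $\omega(I)=\omega_0\mathbb P_1(I)/\mathbb P_0(I)$. Let $g\ge0$ be a function of the search history that precedes his attempt $j+1$. Set $g=0$ if he makes no such attempt or has already found the organic bug. Summing over histories and integrating over his cost gives
$$\mathbb E_0[g\,\omega]\le\omega_0\,\mathbb E_1[g]. \tag{2}$$

**Proof of Lemma 1.** Fix the costs. Consider a complete play with $\tau$ attempts, none of which finds the organic bug. Its probability under $\mathbb P_1$ is $(1-q)^\tau$ times its probability under $\mathbb P_0$. Sum over these plays and integrate over costs. A bug that is not found cannot be reported. ∎

**Proof of Lemma 2.** We multiply continuation payoffs at $I$ by $1+\omega$, so that the clean state has weight 1 and the other state has weight $\omega$. The equilibrium continuation payoff is then at most $U+\omega B$. Never searching again yields at least zero, which proves (i).

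For (ii), consider the following deviation. The agent skips the attempt and follows his strategy as though he had made it and found nothing new. If he later finds the organic bug, he stops searching.

Nobody else observes whether he made the attempt. In a clean system, the probability $1-a$ of finding nothing new is determined by $I$, because complexities are announced. Given $I$, that event is therefore independent of the rest of the past. It follows that the deviation yields exactly $U^0$ in a clean system. In the other state, he makes at most $1/q$ further attempts in expectation, and so obtains at least $-1/q$. Hence $U+\omega B\ge U^0-\omega/q$, which is (ii).

For (iii), note that $U\le-c_i+aB+(1-a)U^0$, where the last term is omitted if $a=1$. If $a=1$ or $U^0\le0$, then $U\le-c_i+aB$, and we apply (i). Otherwise $U\le-c_i+aB+U^0$, and we apply (ii). ∎

**Proof of Theorem 1.** It suffices to show that the least miss probability with budget $B$ is $B^{-n(nK+1)+o(1)}$ as $B\to\infty$.

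*Lower bound.* Fix a program with $N\le K$ and an equilibrium. Put
$$\alpha=\frac{\underline c}{2(B+1/q)}.$$
Call an attempt *strong* if $a\ge\alpha$ and *weak* otherwise. Lemma 2(iii) gives $a+\omega\ge2\alpha$, so $\mathbb P_0$-almost surely every weak attempt has $\omega>\alpha$.

Let $Z_i$ be the running product, over agent $i$'s strong attempts, of the factors
$$\frac{\mathbf 1\{\text{the attempt finds a new artificial bug}\}}{a}.$$
If $Z_i>0$, then $i$ has made at most $K$ strong attempts. Thus $Z_i\le\alpha^{-K}$. Each factor has conditional mean one, so $Z=\prod_iZ_i$ is a martingale with mean one.

Let $\mathbb Q$ be the probability measure whose density with respect to $\mathbb P_0$ is the final value of $Z$. Then $\mathbb Q\le\alpha^{-nK}\mathbb P_0$, and under $\mathbb Q$ each agent makes at most $K$ strong attempts.

Let $A_{ij}$ be the event that agent $i$ does not find the organic bug in his first $j$ attempts and then makes a weak attempt $j+1$. Evaluating the products just before that attempt and using (2), we obtain
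$$
\mathbb Q(A_{ij})=\mathbb E_0[\mathbf 1_{A_{ij}}Z]
\le\alpha^{-(n-1)K-1}\,\mathbb E_0[\mathbf 1_{A_{ij}}Z_i\,\omega]
\le\omega_0\,\alpha^{-(n-1)K-1}\,\mathbb E_1[\mathbf 1_{A_{ij}}Z_i].
$$
Now multiply $Z_i$, at each of $i$'s attempts, by $\mathbf 1\{\text{the attempt misses the organic bug}\}/(1-q)$. Discoveries are independent, so the result is a nonnegative $\mathbb P_1$-martingale with mean one. Hence $\mathbb E_1[\mathbf 1_{A_{ij}}Z_i]\le(1-q)^j$.

Let $m\ge0$ be the least integer with
$$n\,\omega_0\,\alpha^{-(n-1)K-1}(1-q)^m/q\le\tfrac12 .$$
By minimality, $(1-q)^m\ge C\alpha^{(n-1)K+1}$, where $C>0$ does not depend on $B$. With $\mathbb Q$-probability at least $1/2$, no event $A_{ij}$ with $j\ge m$ occurs, and then every agent makes at most $m+K$ attempts. Therefore
$$
\mathbb E_0(1-q)^\tau\ \ge\ \alpha^{nK}\,\mathbb E_{\mathbb Q}(1-q)^\tau\ \ge\ \tfrac12\,\alpha^{nK}(1-q)^{n(m+K)}\ \ge\ C'\alpha^{n(nK+1)},
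$$
where $C'>0$ does not depend on $B$. Lemma 1 gives the lower bound.

*Upper bound.* Put $v=B/(n(K+1))$ and $R=\lceil(\log v)^2\rceil$, and take $B$ so large that $qv\ge2$. Create $K$ bugs of complexity $1/v$. The program has two stages.

- In stage 1, each agent has $R$ rounds and earns $v$ for each artificial bug he reports. He learns nothing about the others.
- An agent is *invited* to stage 2 if, in stage 1, every other agent reported all $K$ artificial bugs or some other agent reported the organic bug. He is not told which. An invited agent has $H$ further rounds without artificial bugs, and earns $v$ if he reports the organic bug in either stage. The rounds reserved for uninvited agents remain empty.

Payments are at most $B$. We show that in equilibrium each agent searches in stage 1 until he has found all $K$ artificial bugs or his rounds end, and reports every discovery at once.

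Suppose the others do so. Put $x=(1-(1-1/v)^R)^K$, so that $0<x\le(R/v)^K$. Agent $i$ is invited with probability $\pi_0=x^{n-1}$ if the system is clean, and with probability $\pi_1\ge q$ otherwise. (If $n=1$ or $K=0$, he is always invited.) Given the state, the invitation is independent of his own actions and outcomes.

An invited agent who has missed the organic bug in a total of $j$ attempts has posterior $p_j$, where
$$\frac{p_j}{1-p_j}=\omega_0\,\frac{\pi_1}{\pi_0}\,(1-q)^j.$$
Since $p_j$ decreases, it is optimal in stage 2 to search until he finds the bug or $p_jqv\le c_i$. Choose $H\ge1$ with $p_Hqv<\underline c$, so that the limit on rounds never binds.

Let $G_j$ be his expected organic prize net of stage 2 costs under this rule, given the outcomes of his first $j$ attempts, if he makes no more in stage 1. Let $d_j$ be the conditional expectation of $G_{j+1}-G_j$. Then $d_j\ge0$, because he can ignore the extra outcome. Also $d_j\le c_i$, because he can instead make the extra attempt at the start of stage 2 if he is invited.

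Let $k_j$ be the number of artificial bugs he has not found after $j$ attempts. A strategy with a possibly random number $J\le R$ of attempts in stage 1 yields at most
$$G_0+\mathbb E\sum_{j=0}^{J-1}(k_j-c_i+d_j).$$
The summand is nonnegative while $k_j\ge1$ and nonpositive afterwards. The proposed strategy maximizes this bound and attains it. We thus have an equilibrium.

In a clean system, either some agent makes $R$ attempts in stage 1, or all agents find all artificial bugs. The latter event has probability $x^n$. On it, all agents are invited, and each stops at a total $j$ with $p_j\le1/(qv)\le1/2$. This implies $(1-q)^j\le2x^{n-1}/(\omega_0q^2v)$. By Lemma 1, the miss probability is at most
$$(1-q)^R+x^n\left(\frac{2x^{n-1}}{\omega_0q^2v}\right)^n\le v^{-n(nK+1)+o(1)}.$$
This bound holds for every profile of costs. ∎

**Proof of Lemma 3.** For a given bug, let $y^\circ$ and $z^\circ$ be the values at its creation, and put $D=\min\{y^\circ,z^\circ\}\le R$. If $D>0$, then $\delta\ge1$ and
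$$\delta-1<\frac{D^2}{16R}\le\frac D{16}. \tag{3}$$
We have $y_t\ge R-t>0$ for $t<R$. During the life of a bug, $z$ never falls below $z^\circ-(\delta-1)$, which is positive by (3). By induction, $D>0$ at every creation, so the track is well defined.

Now suppose that the agent always searches and reports at once. In each round, $y$ changes by $\delta\mathbf 1\{\text{find}\}-1$. This increment has conditional mean zero and variance $\delta-1$, so $\mathbb E\,y_R=R$.

If $\delta=1$, then $y$ does not move. If $\delta\ge2$, then during the life of the bug $y$ stays within $\delta\le2(\delta-1)<D/8$ of $y^\circ$. Let $u$ stand for either $y$ or $z$. In both cases,
$$\tfrac78\,u^\circ\le u\le\tfrac98\,u^\circ$$
from the creation of the bug to the end of its last round. In particular, $0<y_R<2R$.

Taylor's theorem, (3), and $D\le u^\circ$ give
$$
\mathbb E[u_{t+1}^{-2}\mid\text{past}]\le u_t^{-2}+3(\delta-1)\left(\tfrac78u^\circ\right)^{-4}\le\left(1+\frac\kappa R\right)u_t^{-2},
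$$
where
$$\kappa=\tfrac3{16}\left(\tfrac87\right)^4\left(\tfrac98\right)^2=\tfrac{972}{2401}<\log\tfrac32 .$$
Since $u_0=R$, we obtain $\mathbb E\,u_t^{-2}\le3/(2R^2)$ for all $t\le R$.

The conditional probability of a discovery in round $t+1$ is
$$\frac1\delta\le\frac{16R}{D^2}\le16R\left(\tfrac98\right)^2\left(y_t^{-2}+z_t^{-2}\right).$$
The expected number of discoveries is thus at most $16\cdot\frac{81}{64}\cdot3<61$.

Imagine that the last bug is allowed to complete its life after round $R$. This adds at most one discovery. Every bug is then found with conditional probability $1-(1-1/\delta)^\delta\ge1-1/e$. The expected number of bugs is therefore at most $62/(1-1/e)<99$. ∎

The proof of Theorem 2 uses the following special case of Border's theorem.

**Lemma A.1** (Border, 1991). *Let $y^1,y^2$ be independent with a common distribution $P$ whose support $\mathcal Y$ is finite. Suppose that $Q:\mathcal Y\to[0,1]$ satisfies*
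$$2\sum_{y\in A}Q(y)P(y)\le1-(1-P(A))^2\quad\text{for all }A\subseteq\mathcal Y.$$
*Then there are $p_1,p_2:\mathcal Y^2\to[0,1]$ with $p_1+p_2\le1$ and $\mathbb E[p_i(y^1,y^2)\mid y^i]=Q(y^i)$ for $i=1,2$.*

**Proof of Theorem 2.** (i) If $T$ is odd, begin with one separate round that has a bug of complexity 1 and prize 1. This buys one attempt with one bug and one unit of budget. It remains to treat $T=2R\ge2$ with at most 198 bugs.

Let $P$ be the law of $y=y_R$ in Lemma 3, let $z=2R-y$, and put $Q(y)=y/(2R)$. The condition of Lemma A.1 rearranges to
$$\mathbb E[z\mathbf 1_A]\ge R\,P(A)^2. \tag{4}$$
For $u\in\{y,z\}$, Hölder's inequality and Lemma 3 give
$$P(A)^3\le\big(\mathbb E[u\mathbf 1_A]\big)^2\,\mathbb E\,u^{-2}\le\frac{3}{2R^2}\big(\mathbb E[u\mathbf 1_A]\big)^2.$$
Hence $\mathbb E[u\mathbf 1_A]\ge R\,P(A)^2$ whenever $P(A)\le1/2$. This proves (4) for such sets. If $P(A)>1/2$, we apply the same bound to $y$ and $A^c$:
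$$
\mathbb E[z\mathbf 1_A]=R-2R\,P(A^c)+\mathbb E[y\mathbf 1_{A^c}]\ge R\,(1-P(A^c))^2=R\,P(A)^2.
$$
Lemma A.1 therefore provides $p_1$ and $p_2$.

Give agents 1 and 2 separate tracks, and tell neither anything about the other's track. If both final scores lie in $\mathcal Y$, pay $2R\,p_i(y^1,y^2)$ to agent $i$. Otherwise pay nothing. The budget is $2R$.

Suppose one agent always searches and reports at once. His score has law $P$ and is independent of everything the other agent sees or does. The other agent's expected pay then equals his own score if that score lies in $\mathcal Y$, and is zero otherwise.

Each attempt finds new bugs of expected value at most 1. His expected score is thus at most his expected number of attempts, and his payoff is at most $(1-c_i)R$. Always searching and reporting at once attains this bound, and reporting the organic bug does not affect his pay. We have an equilibrium with $2R$ attempts and, by Lemma 3, fewer than 198 bugs on average.

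(ii) Let $\tau_i$ be agent $i$'s number of attempts. Apply Lemma 2(i) before his attempt $m+1$, and then (2). This gives
$$\mathbb E_0\big[\mathbf 1\{\tau_i>m\}\,(X_i-(\tau_i-m))\big]\ge-\omega_0(B+1/q)(1-q)^m.$$
Since $X_i\ge0$, summing over agents yields
$$\mathbb E_0\tau\le B+nm+n\,\omega_0(B+1/q)(1-q)^m.$$
Lemma 1 and Jensen's inequality give $\mathbb E_0\tau\ge T$. We may assume $B\le T$. Choosing $m=O(\log T)$ with $(1-q)^m\le1/T$ proves the claim. ∎

**Proof of Theorem 3.** (i) Suppose a bug is created at $(b,s)$ with $s>0$ and is reported after $u\ge1$ rounds. The new values are
$$b'=b-\delta,\qquad s'=s-\delta+u. \tag{5}$$
If $\delta=1$, then $s'\ge s$. Otherwise $\delta=s^2/(3b)\le s/3$. In both cases $s'>0$. Since $b'\ge s'$, the unspent budget stays positive.

(ii) A player is paid only for bugs he has found, and each attempt finds new bugs with expected prize at most 1. His payoff is therefore at most the sum, over his rounds, of 1 minus his cost. If he always searches and reports at once, the bug present in each of his rounds is new to him. He then wins $\delta$ with probability $1/\delta$ in every such round, and attains the bound.

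(iii) Only the bound on $\mathbb E\,N$ remains to be shown. Define $\Phi=3b^2/s^2$. Ignore the deadline for the current bug, so that $u$ is geometric with mean $\delta$, and define $\Phi'=3(b')^2/(s')^2$ through (5). We claim that
$$\mathbb E\,\Phi'\le\Phi-1. \tag{6}$$

If $s^2<3b$, then $\delta=u=1$. Since $b\ge1$,
$$\Phi'=\frac{3(b-1)^2}{s^2}\le\Phi-\frac{3b}{s^2}<\Phi-1.$$

Otherwise $\delta=s^2/(3b)$, and $k:=s/\delta\ge3$. Let $\xi,\xi_1,\xi_2,\dots$ be standard exponential variables, independent of each other and of $u$. The sum $\xi_1+\dots+\xi_u$ has the law of $\delta\xi$, and its conditional mean given $u$ is $u$. By Jensen's inequality,
$$\mathbb E\,(s')^{-2}\le\delta^{-2}\,\mathbb E\,(k-1+\xi)^{-2}.$$
For $x\ge2$, put $f(x)=1/(x^2+2x-2)$. Then
$$f(x)-f'(x)=\frac{x^2+4x}{(x^2+2x-2)^2}\ge\frac1{x^2},$$
because $x^2(x^2+4x)-(x^2+2x-2)^2=8x-4>0$. Consequently,
$$\mathbb E\,(k-1+\xi)^{-2}\le\int_0^\infty e^{-t}(f-f')(k-1+t)\,dt=f(k-1)=\frac1{k^2-3}.$$
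Since $3\delta^2=s^2\delta/b$, we obtain
$$\mathbb E\,\Phi'\le\frac{3(b-\delta)^2}{s^2-3\delta^2}=\frac{3b(b-\delta)}{s^2}=\Phi-1.$$
This proves (6).

Let $\Phi_\ell$ be the value of $\Phi$ when bug $\ell$ is created, and zero if it is never created. The deadline can only replace $\Phi'$ by zero. Thus (6) gives $\mathbb P(N\ge\ell)\le\mathbb E\,\Phi_\ell-\mathbb E\,\Phi_{\ell+1}$. Summing over $\ell$ yields $\mathbb E\,N\le\Phi_1=3B^2/(B-T)^2$. ∎

**Proof of Theorem 4.** The upper bound is Theorem 3 with $B=T/(1-\sqrt{3/K})$.

For the lower bound, fix $\beta>1$. Suppose that for infinitely many $T$ there is a public program of depth $T$, with budget $B=\beta T$ and at most $K$ bugs on average. It suffices to show that $K\ge3/(\beta-1)^2$.

We consider the cartel, to which Lemmas 1 and 2 apply as to a single agent of cost 1. All probabilities below are taken under $\mathbb P_0$, and all limits along the given values of $T$.

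*Step 1: Search is long, and the organic bug soon ceases to matter.* Put $m=\lceil\sqrt T\rceil$ and $J=T-m$. Lemma 1 and Markov's inequality give
$$\mathbb P(\tau<J)\le(1-q)^m\to0. \tag{7}$$
The designer learns about the state only from the cartel. Hence the cartel's odds after $j$ attempts without an organic discovery are $\omega_0(1-q)^j$. For $j\ge m$, Lemma 2 therefore holds with $\rho$ replaced by
$$\bar\rho=\omega_0(1-q)^m(\beta T+1/q)\to0.$$
We take $T$ so large that $\bar\rho<1$ and $m<J$.

*Step 2: The reserve.* Let $X$ be the cartel's total pay. Let $\mathcal F_j$ be its information at the search history that precedes attempt $j+1$, or after the final payment if $\tau\le j$. Fix $\gamma>0$, put $h=1/T$, and define the martingales
$$Y_j=\mathbb E[X-\tau\mid\mathcal F_j],\qquad S_j=2\gamma+h\,(B-J-Y_j).$$
Since $X-\tau\le B-J+J\mathbf 1\{\tau<J\}$, we have $S_j\ge2\gamma-\mathbb P(\tau<J\mid\mathcal F_j)$. It follows that
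$$S_j\ge-1,\qquad \mathbb P(S_j<\gamma)\le\mathbb P(\tau<J)/\gamma. \tag{8}$$
On $\{\tau>j\}$ we have $Y_j=U-j$, where $U$ refers to the search history before attempt $j+1$. Lemma 2(i) and $X\ge0$ thus give $Y_m\ge-m-\bar\rho$, whether or not $\tau>m$. Hence
$$S_m\le\beta-1+2\gamma+h(2m+\bar\rho). \tag{9}$$

*Step 3: A potential.* Let $\psi(x)=x^{-2}$ for $x\ge\gamma$. For $x<\gamma$, let $\psi$ be the second-order Taylor polynomial of $x^{-2}$ at $\gamma$. Then $\psi$ is positive, decreasing, and convex, and $\psi''$ is continuous and nonincreasing.

Let $a_j$ be the probability, given $\mathcal F_j$, that attempt $j+1$ finds a new artificial bug, with $a_j=0$ if $\tau\le j$. Define
$$r_j=h(J-j),\qquad \Phi_j=3r_j^2\,\psi(S_j),\qquad \Delta_j=a_j+\mathbb E[\Phi_{j+1}\mid\mathcal F_j]-\Phi_j.$$
Let $m\le j<J$. Jensen's inequality and (8) always give
$$\Delta_j\ge-3(r_j^2-r_{j+1}^2)\,\psi(S_j)\ge-6h\,\psi(-1). \tag{10}$$

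We now improve this bound on the event $E_j=\{\tau>j,\ S_j\ge\gamma\}$. Write $a=a_j$, $S=S_j$, and $d=(1-\bar\rho)h$.

Suppose first that $a<1$. Given that the attempt finds nothing new, $S_{j+1}$ has conditional mean $S+x$, where by Lemma 2(ii)
$$x=h(1+U-U^0)\ge d>0.$$
Because $(S_j)$ is a martingale, we must have $a>0$, and the conditional mean after a discovery is $S-x(1-a)/a$. Jensen's inequality gives
$$\mathbb E[\psi(S_{j+1})\mid\mathcal F_j]\ge(1-a)\,\psi(S+x)+a\,\psi\!\left(S-x\,\frac{1-a}a\right).$$
By convexity, the right side is nondecreasing in $x\ge0$, so we may replace $x$ by $d$. Both arguments are then at most $S+h$, and $\psi''\ge6(S+h)^{-4}$ on $(-\infty,S+h]$. Expanding around $S$, we obtain
$$\mathbb E[\psi(S_{j+1})\mid\mathcal F_j]\ge\frac1{S^2}+\frac{3d^2}{(S+h)^4}\cdot\frac{1-a}{a}.$$
If $a=1$, this inequality holds by Jensen's inequality alone.

Put $\lambda=3r_{j+1}d/(S+h)^2$. Using $a+\lambda^2/a\ge2\lambda$, we find that on $E_j$
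$$
\begin{aligned}
\Delta_j&\ge a+\lambda^2\,\frac{1-a}{a}-\frac{6r_jh}{S^2}\\
&\ge6h\left(\frac{(1-\bar\rho)\,r_{j+1}}{(S+h)^2}-\frac{r_j}{S^2}\right)-\lambda^2\ \ge\ -C_\gamma\,h\,(\bar\rho+h).
\end{aligned}
\tag{11}
$$
Here $C_\gamma$ depends only on $\gamma$, because $S\ge\gamma$ and $0\le r_{j+1}=r_j-h\le1$.

*Step 4: Summation.* By (7) and (8), the probability that $E_j$ fails tends to zero uniformly in $j<J$. There are at most $1/h$ indices, so (10) and (11) imply $\sum_{j=m}^{J-1}\mathbb E\,\Delta_j\ge-o(1)$. Since $\Phi_J=0$,
$$\mathbb E\sum_{j=m}^{J-1}a_j\ge\mathbb E\,\Phi_m-o(1).$$
The left side is the expected number of these attempts that find a new artificial bug. Different attempts find different new bugs, so it is at most $\mathbb E\,N\le K$.

Finally, $r_m\to1$. Together with (9) and the monotonicity of $\psi$, this yields $K\ge3/(\beta-1+2\gamma)^2$. Letting $\gamma\to0$ completes the proof. ∎

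**Proof of Corollary 1.** (i) The cartel is a single agent, so the lower bound is that of Theorem 1 with $n=1$. For the upper bound, run the program constructed there for $n=1$ on a single account. Its guarantee holds for every cost, and hence also for the cartel.

(ii) Let $B=\max\{4,24/(K-1)\}\,T$. Begin with one bug of prize $B/2$ and complexity $2/B$. If it is reported, apply rule (1) to the remaining rounds with budget $B/2\ge2T$. The arguments for Theorem 3(i) and (ii) apply unchanged.

The first bug is found with probability at most $2T/B$. If it is found, Theorem 3(iii) bounds the expected number of further bugs by 12. Hence $\mathbb E\,N\le1+24T/B\le K$. ∎
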